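\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem*{assSM}{Assumption SM}
\newtheorem*{defR}{Definition R}
\newtheorem*{defDS}{Definition DS}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\LATE}{\mathrm{LATE}}

\title{Identification in Multiple Treatment Models\\ under an Unrestricted Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamat, Norris and Pecenco bound treatment effects in multidimensional threshold crossing models by parametrizing the joint distribution of the unobservables. We ask what becomes of their identified set when the parametrization is dropped. For selection rules that assign each treatment on a rectangle, the answer is a dichotomy. If the treatment reveals every threshold crossing, the identified set is an interval and linear programming computes it. Under every other such rule, including sequential and multi-stage choice, the identified set for a local average treatment effect can be any finite union of compact intervals, up to location and scale. The sharp upper bound on an average treatment effect is then NP-hard to compute, even to within $0.009$. These results need only a binary outcome and no covariates. The first result, and the hardness of exact computation, also hold under multinomial choice. If the moments may be missed by $\epsilon$, valid bounds can be computed in time linear in the number of instrument values and nearly exponential in $1/\epsilon$. Under the exponential time hypothesis, this dependence on $\epsilon$ is optimal up to logarithms in the exponent.
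\end{abstract}

\section{Introduction}\label{sec:intro}

In the threshold crossing model with a binary treatment, the distribution of the unobservable is a normalization \citep{vytlacil,hv}. The thresholds are then known from the treatment shares, and sharp bounds on treatment effects solve linear programs \citep{mst}. Models of choice among several treatments involve several unobservables \citep{ls}. Their marginal distributions can still be normalized, but their copula cannot, and the thresholds implied by the data depend on it.

\citet[][KNP hereafter]{knp} deal with this in two steps. For given selection primitives they bound the parameter of interest by linear programming, and they then take the union of these intervals over the primitives. To make the union feasible, their Assumption PS requires the primitives to be identified up to a finite-dimensional parameter. In their examples this is achieved with a parametric family such as the Gaussian copula.

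In this paper, we ask whether that assumption can be avoided. There is reason to hope so. With any one set of thresholds, the number of response types is polynomial in the number $n$ of instrument values. Moreover, if the selection model is discarded altogether, sharp bounds with a binary treatment solve a linear program of size linear in $n$ \citep{rr,kmr}. The model with an unrestricted copula lies between two tractable cases.

We answer the question for every rule that assigns each treatment on a rectangle of unobservables, and for multinomial choice. This covers the three multiple treatment examples in KNP. If the treatment reveals every threshold crossing, no parametrization is needed. For every other rectangular rule we obtain three results.

First, the identified set can have any shape that a finite union of intervals can have. Up to location and scale, the identified sets for a local average treatment effect are exactly the finite unions of compact intervals. Across the parameters we consider, the largest possible number of connected components is $\exp(\Theta(n\log n))$. Each inner step of KNP contributes one interval, so an exact outer step must in the worst case visit that many values of the primitives.

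Second, it does not help to ask only for the endpoints. The sharp upper bound on an average treatment effect is NP-hard to compute to within $0.009$, even if the model is known to be correct. This holds with three treatments, two unobservables, a binary outcome and no covariates. The result on shapes and the hardness of exact computation extend to multinomial choice.

Third, we determine the cost of bounds that are sharp up to an error $\epsilon$ in the moments. They can be computed in $n\exp(\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon))$ operations. Under the exponential time hypothesis, no algorithm computes them in time $2^{o(1/\epsilon)}$ times a polynomial in the input length.

The closest work on the shape of identified sets is \citet{cs}. They show that identified sets for structural functions in discrete instrumental variable models are unions of many convex sets and may be disconnected. The reduction to a linear program once the latent space is cut into cells is also standard \citep{gr,tty}, and our Proposition \ref{prop:union}(b) is an instance of these ideas. \citet{tbs} obtain closed-form bounds under binary and ordered choice. Our contribution is the converse of such reductions: with two unobservables, all finite unions occur and no efficient method replaces the enumeration.

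Computational lower bounds are known for other partially identified models. They include tests of random utility on linear budgets \citep{scd}, a model of mismeasured networks \citep{meza}, and the number of terms in closed-form instrumental variable bounds as the outcome support grows \citep{bbak}. In our setting the selection rule and the outcome support are fixed, and only the number of instrument values grows. To our knowledge the shape and complexity of the identified set have not been determined for the sequential or multinomial model. The passage from graph coloring to constraints on differences, used in Section \ref{sec:exact}, is due to \citet{dmp}. The new step is to encode such constraints in treatment shares and outcome means.

Section \ref{sec:setup} sets out the models and parameters. Section \ref{sec:ident} gives the encoding and characterizes the identified sets. Section \ref{sec:comp} treats computation, and Section \ref{sec:concl} closes with what remains open. Appendix \ref{app} contains the proofs.

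\section{Setup}\label{sec:setup}

\subsection{Selection Model}

We observe an outcome $Y=Y(D)\in[0,1]$, a treatment $D=D(Z)$ in a finite set $\mathcal D$, and an instrument $Z$ with $n$ values. We refer to these values as judges. The instrument is independent of the potential outcomes and of a vector of unobservables $U=(U_1,\dots,U_J)$.

\begin{assSM}[Selection Model]
For a known rule $\phi:\{0,1\}^J\to\mathcal D$ and unknown thresholds $g_{j,z}$,
\[
D(z)=\phi\bigl(1\{U_1\le g_{1,z}\},\dots,1\{U_J\le g_{J,z}\}\bigr).
\]
The distribution $F$ of $U$ has uniform marginals and is otherwise unrestricted.
\end{assSM}

We take $\phi$ to be onto and to depend on each of its coordinates.

\begin{defR}[Rectangular and Revealing Rules]
A rule is \emph{rectangular} if each $\phi^{-1}(d)$ is a subcube, i.e.\ a set obtained by fixing some coordinates. It is \emph{revealing} if $\phi$ is injective.
\end{defR}

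The binary treatment model is revealing. So is a model of $J$ binary decisions that are all observed. The models used for multiple treatments typically are not.

\begin{example}[Sequential Choice]\label{ex:seq}
Let $D(z)=0$ if $U_1>g_{1,z}$. Otherwise let $D(z)=2$ if $U_2\le g_{2,z}$, and $D(z)=1$ if not. In studies of courts, such as \citet{hossv}, the three treatments are dismissal, conviction without incarceration, and incarceration. The rule is rectangular, and it hides the second crossing when $D=0$.
\end{example}

\begin{example}[Multi-stage Choice]
Any decision tree that tests a threshold crossing at each node and has a distinct treatment at each leaf is rectangular. It is revealing only if every path tests every threshold. The general two-stage model in Example 3 of KNP is therefore not revealing.
\end{example}

\begin{example}[Multinomial Choice]\label{ex:mult}
Let $|\mathcal D|\ge3$ and $D(z)=\arg\max_{d}\,(\tilde g_{d,z}-\tilde U_d)$, as in \citet{kw}. Here $\tilde g_{0,z}=\tilde U_0=0$, and the remaining shocks have an unrestricted joint density. Writing this model as in Assumption SM restricts both $F$ and the thresholds, so we treat it separately.
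\end{example}

\subsection{Parameters of Interest}

Let $D(\cdot)$ denote the response type. We consider parameters
\begin{equation}\label{eq:theta}
\theta=E\Bigl[\sum_{d\in\mathcal D}\omega_d(D(\cdot))\,Y(d)\Bigm| D(\cdot)\in\mathcal R\Bigr],
\end{equation}
where the weights $\omega_d$ and the set $\mathcal R$ of response types are known. These belong to the class in KNP. The leading cases are
\[
\ATE=E[Y(2)-Y(1)],\qquad \LATE(z,z')=E[Y(2)-Y(0)\mid D(z)=0,\ D(z')=2].
\]

\subsection{Identified Set}\label{sec:idset}

As in KNP, the data are the moments
\[
P_{d|z}=P(D=d\mid Z=z),\qquad E_{d|z}=E[Y1\{D=d\}\mid Z=z].
\]
A \emph{structure} is a joint distribution of the unobservables and potential outcomes, together with thresholds. It \emph{fits within} $\epsilon$ if each moment it implies is within $\epsilon$ of the data, and it \emph{fits} if this holds with $\epsilon=0$. The identified set $\Theta$ collects the values of $\theta$ over the structures that fit and give $\mathcal R$ positive probability. It is the identified set of KNP when the marginal treatment responses $m_d(u)=E[Y(d)\mid U=u]$ are only required to lie in $[0,1]$ and Assumption PS is dropped.

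Two simplifications lose nothing. We take the potential outcomes to be binary, since drawing $Y(d)$ as a Bernoulli variable with mean $m_d(U)$ preserves the moments and $\theta$. We also allow $U$ to have any distribution on $\mathbf R^J$. To restore uniform marginals, replace $g_{j,z}$ by $P(U_j\le g_{j,z})$ and spread the mass of each cell of the threshold grid uniformly over the corresponding new cell. The resulting copula has a density, and the distribution of $(Y(\cdot),D(\cdot))$ is unchanged.

\section{Identification}\label{sec:ident}

\subsection{Two-Step Approach without Parametrization}

We begin with what can be said for general data. Part (a) below extends Propositions 4 and 5 of KNP to all rectangular rules, for copulas with a positive density. It shows that the difficulties we find come from not knowing the copula.

\begin{proposition}\label{prop:union}
Let Assumption SM hold.
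\begin{enumerate}
\item[(a)] If the rule is rectangular and $F$ is known and has a positive density, then at most one threshold vector in $(0,1)^J$ matches the shares of each judge.
\item[(b)] For any rule, $\Theta$ is a union of at most $(n!)^J$ compact intervals. Each is computed by two linear programs of size polynomial in $n$.
\item[(c)] If the rule is revealing, one such interval suffices.
\end{enumerate}
\end{proposition}

The union in (b) runs over the orderings of the judges by each threshold. Under a revealing rule the data disclose these orderings. We show next that otherwise they can encode a combinatorial problem.

\subsection{Encoding Constraints in the Sequential Model}\label{sec:encoding}

Write $a=(a',a'')$ for a point of $\mathbf R^2$, $|a|=a'+a''$, and $\one=(1,1)$. Points are ordered coordinatewise, and a \emph{chain} is a set of pairwise comparable points.

The idea is as follows. Describe a group of defendants by two numbers, its masses with $Y(2)=1$ and with $Y(2)=0$. Suppose that several judges all convict some core population. The groups they incarcerate within the core are nested, so the corresponding vectors form a chain. The data show each such vector only after adding an unknown vector, which counts the people from outside the core whom the judge incarcerates. The model therefore requires differences of these unknown vectors to be comparable with known points. Comparability is a disjunction, and so it can make a problem discrete. For instance, the only points of $[0,1]^2$ comparable with both $(1,0)$ and $(0,1)$ are $(0,0)$ and $(1,1)$.

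\begin{defDS}[Difference System]
A difference system has unknowns $w_t\in[0,r_t]^2$ for $t=1,\dots,T$, where the $r_t$ are positive integers. We set $w_0=w_{T+1}=0$ and $r_0=r_{T+1}=0$. There are finitely many constraints $(I,t,\Lambda)$, with $\emptyset\ne I\subseteq\{1,\dots,T\}$ and $0\le t\le T$, each requiring
\[
w_s-w_t\in\Lambda\quad\text{for all } s\in I .
\]
The \emph{scale} of the constraint is $\rho=\max\{r_s:s\in I\cup\{t\}\}$. The set $\Lambda\subseteq[-\rho,\rho]^2$ is a nonempty finite union of closed horizontal segments, which may be points. Each segment starts strictly above and strictly to the right of the end of the previous one. The system is \emph{diagonal} if every $\Lambda$ consists of multiples of $\one$ and every unknown appears in a constraint with $t=0$.
\end{defDS}

To each constraint we attach two \emph{staircases}, i.e.\ paths made of rightward and upward segments. Both run from $-2\rho\one$ to $2\rho\one$ through all of $\Lambda$. The first crosses each gap by going right and then up, and the second by going up and then right. They meet exactly in $\Lambda$ and their two endpoints. The \emph{vertices} of a staircase are the endpoints of its segments.

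List all the staircases as $\Gamma_1,\dots,\Gamma_q$, and let $I_e,t_e,\rho_e$ be those of the constraint behind $\Gamma_e$. Let $\bar r=\max_t r_t$, fix a padding constant $\beta\ge0$, and define
\begin{gather*}
b_e=1+\bar r+5\sum_{e'<e}\rho_{e'}+3\rho_e,\qquad V=2+2\bar r+5\sum_{e}\rho_e,\\
B_0=0,\qquad B_t=B_{t-1}+r_{t-1}+r_t+\beta\quad(1\le t\le T+1),\qquad M=2V+4B_{T+1}.
\end{gather*}
We describe a judge by a \emph{level} $t\in\{0,\dots,T+1\}$, a vector $L\in\mathbf R^2$ and a number $a$. Its moments are
\begin{equation}\label{eq:data}
\begin{aligned}
MP_{0|z}&=4(B_{T+1}-B_t), & MP_{1|z}&=2V+4B_t-|L|, & MP_{2|z}&=|L|,\\
ME_{0|z}&=4\!\!\sum_{s>t,\ s\text{ even}}\!\!(B_s-B_{s-1}), & ME_{1|z}&=a, & ME_{2|z}&=L'.
\end{aligned}
\end{equation}
Table \ref{tab:judges} lists the judges. We add a judge $o$ with $P_{0|o}=1$, whose value of $ME_{0|o}$ exceeds that of level $0$ by $2V$, and whose other moments are zero. The number of judges is at most a constant times $T$ plus the total number of elements of the sets $I$ and segments of the sets $\Lambda$, all times a constant.

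\begin{table}[!ht]
\centering
\caption{Judges that encode a difference system}\label{tab:judges}
\begin{tabular}{llll}
\toprule
Judge & Level & $L$ & $a$\\
\midrule
$i_0,\ i_1,\ i_2$ & $0$ & $0,\ \ \one,\ \ (V-1)\one$ & $4,\ 2,\ 2$\\
$f_0,\ f_1,\ f_2$ & $T+1$ & $0,\ \ B_{T+1}\one,\ \ (B_{T+1}+V)\one$ & $4,\ 4,\ 0$\\
$z_t,\ \bar z_t$ for $1\le t\le T$ & $t$ & $(B_t+1+r_t)\one,\ \ (B_t+V-1)\one$ & $2,\ 2$\\
$(e,s)$ for $s\in I_e$ & $s$ & $(B_s+b_e)\one$ & $2$\\
$(e,\gamma)$ for each vertex $\gamma$ of $\Gamma_e$ & $t_e$ & $(B_{t_e}+b_e)\one-\gamma$ & $2$\\
$*$ & $1$ & $(B_1+V+r_1)\one$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows force the core to occupy an interval of $U_2$ that contains nobody else. The third row bounds the unknowns, the next two impose the constraints, and the last ties $w_1$ to the $\ATE$.

To read the unknowns from a structure, let $\mu$ be $M$ times its probability measure. For an event $S$ let $v(S)=\bigl(\mu(S\cap\{Y(2)=1\}),\,\mu(S\cap\{Y(2)=0\})\bigr)$, and put
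\begin{equation}\label{eq:w}
w_t=v\bigl(D(z_t)\ne0,\ D(f_1)=2\bigr)-B_t\one,\qquad 1\le t\le T .
\end{equation}
Finally, let $\alpha=M-B_{T+1}-V-r_1-4$.

\begin{proposition}\label{prop:encode}
Consider the sequential model with the data \eqref{eq:data}. There are absolute constants $\eta_0,c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Suppose that $T=1$ or that the system is diagonal. Every solution $w$ arises through \eqref{eq:w} from a structure that fits and has $\ATE=(\alpha+w_1'')/M$.
\item[(b)] If a structure fits within $\eta/M$, where $0\le\eta\le\eta_0$, then $\ATE\le(\alpha+w_1''+c\eta)/M$. If the system is diagonal, each constrained difference $w_s-w_t$ is within $c\eta$ of its set $\Lambda$ in the maximum norm.
\item[(c)] If a structure fits, then $w$ solves the system and $Y(1)=0$ almost surely on $\{D(f_1)=2\}$. Moreover, for a constant $\alpha_0$ determined by the data,
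\begin{equation}\label{eq:late}
\LATE(o,f_1)=\alpha_0+\frac1{2B_{T+1}}\sum_{t=1}^T(-1)^{t+1}|w_t| .
\end{equation}
\end{enumerate}
\end{proposition}

The errors in (b) do not grow with the size of the system. This is what makes the lower bound of Section \ref{sec:approx} nearly tight.

\subsection{Other Selection Models}

A larger model can of course imitate sequential choice. To transfer Proposition \ref{prop:encode}, we also need it to have no other way of explaining the data.

\begin{proposition}\label{prop:transfer}
Consider either a rectangular rule that is not revealing, with $\beta=0$, or the multinomial model, with $\beta=V+\bar r$. There are three treatments, which we label $0,1,2$, such that the following hold when all other treatments are given zero moments.
\begin{enumerate}
\item[(a)] The model generates every distribution of $(Y(0),Y(1),Y(2),D(\cdot))$ that the sequential model generates.
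\item[(b)] Suppose that a structure fits \eqref{eq:data} within $\eta/M$, where $0\le\eta\le\eta_1$. Then there is a sequential structure on the same probability space, with the same $Y(0),Y(1),Y(2)$, whose treatments satisfy $P(D^{\mathrm{seq}}(z)\ne D(z))\le c_1\eta/M$ for every $z$.
\end{enumerate}
The constants $\eta_1,c_1>0$ depend only on $|\mathcal D|$.
\end{proposition}

Proposition \ref{prop:encode} therefore holds in all these models, with constants that depend on $|\mathcal D|$. From now on, $\ATE$ and $\LATE$ refer to these three treatments.

\subsection{Shape of the Identified Set}

\begin{proposition}\label{prop:shape}
Consider a rectangular rule that is not revealing, or the multinomial model. Let $k\ge1$.
\begin{enumerate}
\item[(a)] For every union $\mathcal I$ of $k$ disjoint compact intervals, there are data with $O(k)$ judges for which the identified set of a $\LATE$ is $\kappa_0+\kappa_1\mathcal I$, for some $\kappa_0$ and some $\kappa_1>0$.
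\item[(b)] There are data with $O(k)$ judges for which the identified set of a $\LATE$ consists of exactly $2^k$ points.
\item[(c)] There are data with $O(k)$ judges and a parameter of the form \eqref{eq:theta} whose identified set consists of exactly $k^k$ points.
\end{enumerate}
\end{proposition}

For rectangular rules, (a) and Proposition \ref{prop:union}(b) characterize the nonempty identified sets up to location and scale. Part (c) shows that the count $(n!)^J$ is right up to the constant in the exponent. Given the selection primitives, the identified set is an interval. Hence no method that takes a union over values of the primitives can be exact with fewer than $\exp(\Omega(n\log n))$ values in the worst case, even if it chooses them after seeing the data. This conclusion needs no assumption from complexity theory.

\section{Computation}\label{sec:comp}

In this section the selection model is fixed, and the input is a list of rational moments. Let $\bar\theta_\epsilon$ be the supremum of the $\ATE$ over structures that fit within $\epsilon$. The sharp upper bound is $\bar\theta_0$. Lower bounds are symmetric, by replacing $Y$ with $1-Y$.

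\subsection{Sharp Bounds}\label{sec:exact}

A set with many components might still have endpoints that are easy to find. Unless $\mathrm P=\mathrm{NP}$, this is not the case here.

\begin{proposition}\label{prop:hard}
For a rectangular rule that is not revealing, it is NP-hard to compute $\bar\theta_0$ to within $0.009$. For the multinomial model, it is NP-hard to compute $\bar\theta_0$. Both statements hold when the data are promised to be generated by the model. Without that promise, it is NP-hard in either case to decide whether some structure fits.
\end{proposition}

Together with Propositions \ref{prop:union} and \ref{prop:shape}, this gives the dichotomy. A rectangular rule is revealing if and only if its nonempty identified sets are always intervals. Provided $\mathrm P\ne\mathrm{NP}$, it is revealing if and only if sharp bounds on its average treatment effects can be computed in polynomial time.

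\subsection{Approximately Sharp Bounds}\label{sec:approx}

Proposition \ref{prop:hard} shows that tolerating a small error in the answer does not help. Tolerating a small error in the moments does. For data generated by the model, call a number $\hat\theta$ an \emph{$\epsilon$-sharp upper bound} if
\[
\bar\theta_0\le\hat\theta\le\bar\theta_\epsilon+\epsilon .
\]
Such a bound is valid, and it is nearly attained by a structure that nearly fits. Since moments are estimated in practice, this is a natural target.

The exponential time hypothesis implies that satisfiability of 3-CNF formulas in $k$ variables cannot be decided in time $2^{o(k)}$ \citep{ipz}.

\begin{proposition}\label{prop:approx}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] For every rule in Assumption SM, an $\epsilon$-sharp upper bound can be computed in at most
\[
n\exp\bigl(C\epsilon^{-1}\log^{J+3/2}(1/\epsilon)\bigr)
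\]
arithmetic operations, where $C$ depends only on the rule.
\item[(b)] Let the rule be rectangular and not revealing. Under the exponential time hypothesis, no algorithm computes an $\epsilon$-sharp upper bound in time $2^{o(1/\epsilon)}$ times a polynomial in the input length.
\end{enumerate}
\end{proposition}

The algorithm in (a) searches a finite list of candidate populations that does not depend on the data or on $n$. This list takes the place of the parametric family in Assumption PS. Part (b) says that no other method is much faster. Its proof also shows that the hardness does not rest on exact equalities among the moments, since it survives errors of order $1/n$ in all of them.

\section{Conclusion}\label{sec:concl}

Among rectangular rules, the copula can be left unrestricted at no computational cost exactly when the treatment reveals every threshold crossing, provided $\mathrm P\ne\mathrm{NP}$. Otherwise, a method that is tractable on all data must restrict the model, as KNP do, or give up exact sharpness. These are worst-case statements, and a particular data set may admit few orderings of the judges. We have not classified the rules that are not rectangular, nor found the optimal dependence on $\epsilon$ under multinomial choice.

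\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:union}}

(a) Let $g\ne\hat g$ in $(0,1)^J$, and let $I$ be the set of coordinates where they differ. Since $\phi$ depends on every coordinate, we can fix the coordinates outside $I$ so that $\phi$ is not constant on the resulting face of $\{0,1\}^J$. Let $x$ be the vertex of this face with $x_j=1\{\hat g_j>g_j\}$ for $j\in I$, and let $d=\phi(x)$. The subcube $\phi^{-1}(d)$ contains $x$ but not the whole face, so it fixes a coordinate in $I$. The rectangle on which $d$ is chosen under $\hat g$ therefore contains the one under $g$ and has larger volume. The shares of $d$ differ.

(b) For each $j$, fix an ordering of the judges along which $g_{j,z}$ is to be nondecreasing. Let $k_j\in\{0,\dots,n\}$ count the judges with $g_{j,z}<U_j$. The judge in position $i$ has $U_j\le g_{j,z}$ if and only if $i>k_j$, so $k=(k_1,\dots,k_J)$ determines $D(\cdot)$. The moments are thus linear in the distribution $p$ of $(k,Y(\cdot))$, which has $(n+1)^J2^{|\mathcal D|}$ entries. Conversely, every $p$ comes from a structure: take $U=k$ and give position $i$ the threshold $i-1/2$. The distributions $p$ that fit form a polytope.

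On this polytope $\theta$ is a ratio of linear functions, and its numerator vanishes whenever its denominator does. Its values are therefore exactly the weighted averages of its values at the vertices with positive denominator. They form a compact interval, possibly empty, and the transformation of \citet{cc} expresses the endpoints as linear programs. There are $(n!)^J$ choices of orderings.

(c) If $\phi$ is injective, then $g_{j,z}=P(U_j\le g_{j,z})$ is a sum of observed shares. One choice of orderings therefore covers every structure that fits. \qed

\subsection{Proof of Proposition \ref{prop:encode}}

\paragraph{Part (a).} Let $w$ be a solution. For a judge $z$ of level $t$ with $a=2$, put $x_z=L-B_t\one-w_t$. We first check that these points form a chain between $\one$ and $(V-1)\one$.
\begin{itemize}
\item The judges $i_1$ and $i_2$ give the two ends.
\item The judges $z_t$ give $(1+r_t)\one-w_t\in[1,1+\bar r]^2$, and the judges $\bar z_t$ give $(V-1)\one-w_t\in[V-1-\bar r,V-1]^2$. Each of these two families is a chain, because either $T=1$ or every $w_t$ is a multiple of $\one$.
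\item The judges of staircase $e$ give points of $b_e\one-w_{t_e}-\Gamma_e$, because $w_s-w_{t_e}\in\Gamma_e$ for $s\in I_e$. This set is a chain contained in $[b_e-3\rho_e,b_e+2\rho_e]^2$.
\end{itemize}
By the definitions of $b_e$ and $V$, these squares follow one another along the diagonal. The union of the families is thus a chain.

We now build a population of mass $M$ from slices $t=0,\dots,T+1$. On slice $t$, set $U_1=t$, and set $Y(0)=1$ if $t$ is even and $Y(0)=0$ otherwise.

Slice $0$ is the core and has vector $V\one$. Arrange it in consecutive blocks so that every $x_z$ is the vector of an initial segment, which is possible because the $x_z$ form a chain. Set $Y(1)=1$ on its initial and final segments with vector $\one$, and $Y(1)=0$ for everyone else in the population.

Slice $t\ge1$ has mass $4(B_t-B_{t-1})$. It consists of a left part with vector $(B_t-B_{t-1})\one+w_t-w_{t-1}\ge0$ and a right part with mass
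\[
2(B_t-B_{t-1})-|w_t|+|w_{t-1}|\ \ge\ 2r_t-|w_t|\ \ge\ 0 .
\]
Within the right part of slice $1$, choose a special group with vector $r_1\one-w_1$. All other members of the right parts have $Y(2)=1$.

Order the population by $U_2$ as follows: all left parts, the core, the special group, and the rest. A judge of level $t$ has $g_{1,z}=t$, and $g_{1,o}=-1$. The second threshold is placed below everyone for $i_0$ and $f_0$, just below the core for $f_1$, just above the core for $f_2$, and just above the special group for $*$. For a judge with $a=2$ it is placed inside the core, after the initial segment with vector $x_z$.

The left parts of slices $1,\dots,t$ have total vector $B_t\one+w_t$. It follows that all the moments \eqref{eq:data} hold and that \eqref{eq:w} returns $w$. Finally, $\mu(Y(1)=1)=4$ and $\mu(Y(2)=0)=B_{T+1}+V+r_1-w_1''$. Hence $M\cdot\ATE=\alpha+w_1''$.

\paragraph{Parts (b) and (c).} Take a structure that fits within $\eta/M$. All constants in $O(\eta)$ are absolute, and $\eta_0$ is chosen so that each such term is less than $1/10$. We write $A\approx A'$ if $\mu(A\triangle A')=O(\eta)$. When $\eta=0$, all the statements below are exact up to null sets.

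The events $\{U_1\le g_{1,z}\}$ are nested, and for judges of the same level their masses differ by at most $2\eta$. Changing the moments and $w$ by $O(\eta)$, we may therefore assume that all judges of level $t$ convict the same set $C_t$ and that $C_{T+1}$ is the whole population. Then $C_0\subseteq C_1\subseteq\dots\subseteq C_{T+1}$, and $\mu(C_0)=2V+O(\eta)$. The events $S_z=\{U_2\le g_{2,z}\}$ are also nested. A judge of level $t$ satisfies $v(C_t\cap S_z)=L+O(\eta)$.

\emph{Step 1: the outcome $Y(1)$ locates the second thresholds.} Let $Q=\{Y(1)=1\}$. Judge $f_0$ gives $\mu(Q)=4+O(\eta)$, and judge $i_0$ gives $\mu(Q\cap C_0)=4+O(\eta)$. So $Q\approx Q\cap C_0$, and every judge in Table \ref{tab:judges} satisfies
\begin{equation}\label{eq:ruler}
\mu(Q\setminus S_z)=a+O(\eta).
\end{equation}
By nestedness, $S_{f_1}\subseteq S_z\subseteq S_{f_2}$ whenever $a=2$. For the same reason, $Q\cap S_z\approx Q\cap S_{z'}$ for any two judges with $a=2$.

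\emph{Step 2: the core is an interval of $U_2$.} The set $C_0\cap S_{i_1}$ has mass $2+O(\eta)$, and by \eqref{eq:ruler} so does its intersection with $Q$. The same is true of $C_0\setminus S_{i_2}$. Hence
\begin{equation}\label{eq:markers}
C_0\cap S_{i_1}\approx Q\cap S_{i_1},\qquad C_0\setminus S_{i_2}\approx Q\setminus S_{i_2}.
\end{equation}
By \eqref{eq:ruler}, the sets $Q\cap S_{f_1}$ and $Q\setminus S_{f_2}$ have mass $O(\eta)$. Since $S_{f_1}\subseteq S_{i_1}$ and $S_{i_2}\subseteq S_{f_2}$, \eqref{eq:markers} shows that $C_0\cap S_{f_1}$ and $C_0\setminus S_{f_2}$ have mass $O(\eta)$ as well. On the other hand, $v(S_{f_2}\setminus S_{f_1})=V\one+O(\eta)$, so this set has the same mass as $C_0$ up to $O(\eta)$. We conclude that
\begin{equation}\label{eq:core}
S_{f_2}\setminus S_{f_1}\approx C_0 .
\end{equation}

\emph{Step 3: the chain.} For a judge $z$ with $a=2$, define $x_z=v(C_0\cap S_z)$. These points form a chain. For $0\le t\le T+1$ we have $v(C_t\cap S_{f_1})=B_t\one+w_t+O(\eta)$. This follows from Step 2 if $t=0$, from \eqref{eq:w} if $1\le t\le T$, and from judge $f_1$ if $t=T+1$. By \eqref{eq:core}, $C_t\cap(S_z\setminus S_{f_1})\approx C_0\cap S_z$. So if $z$ has level $t$,
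\begin{equation}\label{eq:x}
x_z=L-B_t\one-w_t+O(\eta).
\end{equation}
By Step 1 and \eqref{eq:markers}, up to mass $O(\eta)$ the set $C_0\cap S_z$ contains $C_0\cap S_{i_1}$ and is contained in $C_0\cap S_{i_2}$. Thus $\one\le x_z\le(V-1)\one$ up to $O(\eta)$. Applying this to $z_t$ and $\bar z_t$ gives $0\le w_t\le r_t\one$ up to $O(\eta)$.

\emph{Step 4: the constraints.} Fix a constraint $(I,t,\Lambda)$ of scale $\rho$, an index $s\in I$, and one of the constraint's staircases $\Gamma_e$. Let $\Delta=w_s-w_t$. By \eqref{eq:x},
\[
x_{(e,s)}=b_e\one-w_t-\Delta+O(\eta),\qquad x_{(e,\gamma)}=b_e\one-w_t-\gamma+O(\eta).
\]
These two points are comparable. Hence there is $\delta=O(\eta)$ such that every vertex $\gamma$ satisfies $\Delta\ge\gamma-\delta\one$ or $\Delta\le\gamma+\delta\one$. By Step 3 we may also assume that $\Delta\in[-\rho-\delta,\rho+\delta]^2$.

The inequality $\Delta\ge\gamma-\delta\one$ holds at the first vertex and fails at the last. So there are consecutive vertices $\gamma,\gamma^+$ with $\gamma-\delta\one\le\Delta\le\gamma^++\delta\one$. They differ in only one coordinate, so $\Delta$ is within $\delta$ of $\Gamma_e$. This holds for both staircases. If $\eta=0$, then $\Delta$ lies on both and is not an endpoint, so $\Delta\in\Lambda$. Thus $w$ solves the system.

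Now let the system be diagonal. The second staircase lies in $\{a'\le a''\}$, so $\Delta'-\Delta''\le2\delta$. A point $p$ of the first staircase within $\delta$ of $\Delta$ then has $0\le p'-p''\le4\delta$. Every point $p$ of that staircase is within $p'-p''$ of one of its diagonal points, which are the points of $\Lambda$ and the two endpoints. The endpoints are at distance at least $\rho-\delta>5\delta$ from $\Delta$. Therefore $\Delta$ is within $5\delta$ of $\Lambda$.

\emph{Step 5: the parameters.} By \eqref{eq:core}, $v(C_1\cap S_{f_2})=(B_1+V)\one+w_1+O(\eta)$. Comparing this with judge $*$ shows that a mass of at least $r_1-w_1''-O(\eta)$ has $Y(2)=0$ and lies outside $S_{f_2}$. Inside $S_{f_2}$, the mass with $Y(2)=0$ is $B_{T+1}+V+O(\eta)$. Since $\mu(Q)=4+O(\eta)$, we get $M\cdot\ATE\le\alpha+w_1''+O(\eta)$. This completes (b).

Let $\eta=0$. The group $\{D(o)=0,D(f_1)=2\}$ is $S_{f_1}$. It has mass $2B_{T+1}$, its mean of $Y(2)$ is $1/2$, and $Y(1)=0$ on it by \eqref{eq:ruler}. It is disjoint from $C_0$, and its intersection with $C_t\setminus C_{t-1}$ has mass $2(B_t-B_{t-1})+|w_t|-|w_{t-1}|$. The moments $E_{0|z}$ show that on $C_t\setminus C_{t-1}$ we have $Y(0)=1$ if $t$ is even and $Y(0)=0$ if $t$ is odd. Summing over even $t$ gives \eqref{eq:late}. \qed

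\subsection{Proof of Proposition \ref{prop:transfer}}

\paragraph{Rectangular rules.} Since $\phi$ is not injective, some subcube $\phi^{-1}(d)$ contains an edge, say in direction $j$. Since $\phi$ depends on coordinate $j$, another edge in direction $j$ has different treatments at its ends. Move from the first edge to the second by changing the other coordinates one at a time. At some point we pass a square, in directions $i$ and $j$, with one $j$-edge labeled $(d_0,d_0)$ and the other labeled $(d_1,d_2)$, where $d_1\ne d_2$. A subcube that contains three corners of a square contains the fourth, so $d_0,d_1,d_2$ are distinct. Call them $0,1,2$.

Reversing the direction of $U_i$ or $U_j$ if necessary, the rule on this square is that of Example \ref{ex:seq}. Holding the other crossings at their values on the square proves (a).

Two disjoint subcubes fix some coordinate at opposite values. If they contain the two ends of an edge, this coordinate must be the direction of the edge. So $\phi^{-1}(0)$ fixes coordinate $i$ at one value, and $\phi^{-1}(1)$ and $\phi^{-1}(2)$ fix it at the other. Likewise, $\phi^{-1}(1)$ and $\phi^{-1}(2)$ fix coordinate $j$ at opposite values. Let $D^{\mathrm{seq}}(z)$ be the sequential rule applied to crossings $i$ and $j$. It equals $D(z)$ whenever $D(z)\in\{0,1,2\}$, and this event fails with probability at most $|\mathcal D|\eta/M$. This proves (b).

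\paragraph{Multinomial choice.} For (a), represent a sequential structure as in the proof of Proposition \ref{prop:union}(b), with $U\in\{0,\dots,n\}^2$ and half-integer thresholds. Add to $U$ independent noise that is uniform on $[-1/4,1/4]^2$. The treatments do not change, and $1/4\le|g_{j,z}-U_j|\le n+1$. Give treatments $0,1,2$ the utilities
\[
0,\qquad H(g_{1,z}-U_1),\qquad H(g_{1,z}-U_1)+g_{2,z}-U_2,
\]
with $H=4(n+2)$. Give any other treatments independent utilities that are uniform on $[-2,-1]$. The shocks have a joint density, and maximizing utility reproduces the sequential choices.

For (b), let the constants in $O(\eta)$ depend on $|\mathcal D|$. First remove the other treatments from the choice set. This changes each $D(z)$ on a set of $\mu$-mass $O(\eta)$. Let $A_z=\{D(z)=0\}$.

Suppose that judge $z'$ has strictly larger shares than $z$ of both $1$ and $2$. Let $d\in\{0,1,2\}$ minimize $\tilde g_{d,z'}-\tilde g_{d,z}$. Everyone who chooses $d$ under $z'$ also chooses it under $z$. Hence $d=0$, and $A_{z'}\subseteq A_z$.

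For a judge of level $t\le T$, the data satisfy
\[
MP_{2|z}\in[2B_t,\ 2B_t+2V+2\bar r],\qquad MP_{1|z}\in[2B_t-2\bar r,\ 2B_t+2V].
\]
Since $B_{t+1}-B_t\ge V+\bar r+1$, both quantities rise by at least $2$ from any judge $z$ of level $t$ to any judge $z'$ of level $t+1\le T$. For small $\eta$, this gives $A_{z'}\subseteq A_z$.

Pick one judge of each level $t\in\{0,\dots,T\}$, and call its set $A^t$. Let $A^{-1}$ be the whole population and $A^{T+1}=\emptyset$. Up to mass $O(\eta)$, these last two are the sets of judge $o$ and of the judges of level $T+1$. Any judge $z$ of level $t\in\{0,\dots,T\}$ satisfies $A^{t+1}\subseteq A_z\subseteq A^{t-1}$.

Let $y_t=1\{t\text{ even}\}$. The moments of treatment $0$ show that, up to mass $O(\eta)$, we have $Y(0)=y_t$ on $A^{t-1}\setminus A_z$ and $Y(0)=y_{t+1}$ on $A_z\setminus A^{t+1}$. Since $y_t\ne y_{t+1}$,
\[
A_z\approx A^{t+1}\cup\bigl(A^{t-1}\cap\{Y(0)=y_{t+1}\}\bigr).
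\]
The right side is the same for all judges of level $t$, so $A_z\approx A^t$.

Define $U_1=\min\{t:\text{the individual is not in }A^t\}$, and let $g_{1,z}$ be the level of $z$, with $g_{1,o}=-1$. Define $U_2=\tilde U_2-\tilde U_1$ and $g_{2,z}=\tilde g_{2,z}-\tilde g_{1,z}$. For a judge of level $t$, this sequential structure almost surely agrees with $D(z)$ outside $A_z\triangle A^t$, which has mass $O(\eta)$. The same holds for $o$ with $t=-1$. \qed

\subsection{Proof of Proposition \ref{prop:shape}}

By Propositions \ref{prop:encode} and \ref{prop:transfer}, in each case below the vectors $w$ of the structures that fit are exactly the solutions of the system. Each system yields $O(k)$ judges.

(a) Translate $\mathcal I$ so that it lies in $[1,r]$ for an integer $r$. Let $\mathcal I_1<\dots<\mathcal I_k$ be its intervals, and let $h>0$ be smaller than $1/k$ and than every gap between them. Take $T=1$, $r_1=r$, and the single constraint
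\[
w_1\in\bigcup_{j=1}^k\{(x-jh,\ jh):x\in\mathcal I_j\}.
\]
This set lies in $[0,r]^2$ and has the form required by Definition DS. The values of $|w_1|$ on it are exactly $\mathcal I$. Now apply \eqref{eq:late}.

(b) Take $T=k$, $r_t=2^t$, and the constraints $w_t\in\{0,2^t\one\}$. Distinct subsets of $\{(-2)^t:1\le t\le k\}$ have distinct sums. So \eqref{eq:late} takes $2^k$ values.

(c) Take $T=k$, $r_t=k$, and the single constraint that $w_t\in\{0,\one,\dots,(k-1)\one\}$ for all $t$. By \eqref{eq:w} and Proposition \ref{prop:encode}(c),
\[
\sum_{t=1}^kk^{-t}E\bigl[(Y(2)-Y(1))\,1\{D(z_t)\ne0,\ D(f_1)=2\}\bigr]=\frac1M\sum_{t=1}^kk^{-t}(B_t+w_t').
\]
The left side has the form \eqref{eq:theta}. The right side takes $k^k$ values, by uniqueness of finite expansions in base $k$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}

Deciding whether a graph of maximum degree at most four is 3-colorable is NP-complete \citep{gjs}. Let $G$ be such a graph with $k$ vertices. It can be colored greedily with five colors.

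Let $R=C_0k$, where $C_0\ge5$ is an integer constant chosen below. We use a diagonal system and write each unknown as $w=j\one$. The unknowns are $j_1$, with $r_1=R$, and $j_2$ and one $j_u$ for each vertex $u$, all with range $4$. The constraints are
\begin{gather*}
j_1\in\{0,R\},\qquad j_2\in\{0,2\},\qquad j_1-j_2\in\{0,R-2\},\\
j_u\in\{0,\dots,4\}\ \text{ and }\ j_u-j_2\in\{0,\dots,4\}\quad\text{for each vertex }u,\\
j_u-j_{u'}\in\{\pm1,\dots,\pm4\}\quad\text{for each edge }uu'.
\end{gather*}
The first line allows only $(j_1,j_2)=(0,0)$ and $(j_1,j_2)=(R,2)$. The first pair extends to a solution through any 5-coloring, so the data are always generated by the model. The second pair confines the vertices to $\{2,3,4\}$, so it extends to a solution if and only if $G$ is 3-colorable. Propositions \ref{prop:encode} and \ref{prop:transfer} give
\begin{equation}\label{eq:gap}
\bar\theta_0=\begin{cases}(\alpha+R)/M&\text{if $G$ is 3-colorable,}\\ \alpha/M&\text{otherwise.}\end{cases}
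\end{equation}
There are $O(k)$ judges. All moments are multiples of $1/M$, where $M$ is an integer of size $O(k^2)$. The reduction thus takes polynomial time, and computing $\bar\theta_0$ is NP-hard in each model.

For a rectangular rule we have $\beta=0$. Four staircases have scale $R$, and the other $O(k)$ have scale $4$. Hence $V=22R+O(k)$ and $B_{T+1}=2R+O(k)$, so $M=52R+O(k)$, with implied constants that do not depend on $C_0$. Choose $C_0$ so that $M\le53R$. The two values in \eqref{eq:gap} then differ by at least $1/53>2\times0.009$.

Finally, replace the constraint $j_2\in\{0,2\}$ by $j_2=2$. Some structure then fits if and only if $G$ is 3-colorable. \qed

\subsection{Proof of Proposition \ref{prop:approx}}

(a) We use Theorem 1 of \citet{abn}. It states that for every Borel probability measure $\nu$ on $[0,1]^m$ and every $N\ge2$, there are $N$ points whose empirical measure differs from $\nu$ by at most $c_m(\log N)^{m-1/2}/N$ on every axis-parallel box with a vertex at the origin. The constant $c_m$ depends only on $m$.

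Take a structure that fits. Divide $[0,1]$ into $2^{|\mathcal D|}$ intervals, one for each value of $Y(\cdot)$, and code each value by the midpoint of its interval. Apply the theorem with $m=J+1$ to the joint distribution of $U$ and this code. Regard the $N$ points as equally weighted individuals, whose potential outcomes are read from the interval containing the last coordinate. Keep the thresholds.

Each moment, and the $\ATE$, is a signed sum of probabilities of boxes with a vertex at the origin. The number of terms is bounded by a constant that depends only on the rule. So for some $N=O(\epsilon^{-1}\log^{J+1/2}(1/\epsilon))$ that does not depend on the structure, the new population fits within $\epsilon$ and its $\ATE$ is within $\epsilon$ of the original. Only the order of the individuals in each coordinate matters. We may thus take $U\in\{1,\dots,N\}^J$ and thresholds in $\{0,\dots,N\}^J$.

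The algorithm lists the at most $(N^J2^{|\mathcal D|})^N$ populations of this form. For each population and each judge separately, it searches the $(N+1)^J$ threshold vectors for one that matches the judge's moments within $\epsilon$. It accepts the population if every judge has such a vector. It returns $\hat\theta$, equal to $\epsilon$ plus the largest $\ATE$ among accepted populations.

The approximation above gives $\hat\theta\ge\bar\theta_0$. Every accepted population fits within $\epsilon$, so $\hat\theta\le\bar\theta_\epsilon+\epsilon$. The number of operations is $n\exp(O(N\log N))$, as claimed.

(b) Under the exponential time hypothesis, 3-colorability cannot be decided in time subexponential in the number of vertices plus edges \citep{ipz}. The reduction of \citet{gjs} to maximum degree four has linear size. So graphs of maximum degree at most four with $k$ vertices cannot be handled in time $2^{o(k)}$.

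Use the data behind \eqref{eq:gap}, for which $M=O(k)$ and the input length is polynomial in $k$. Let $\epsilon=\eta/M$. Here $\eta\in(0,1)$ is a constant, small enough that Propositions \ref{prop:encode}(b) and \ref{prop:transfer}(b) together give errors below $1/4$.

Take a structure that fits within $\epsilon$, and let $w$ belong to the associated sequential structure. Each $w_t$ is within $1/4$ of an allowed integer multiple $j_t\one$. For each constraint, the integer $j_s-j_t$ is then within $3/4$ of an allowed integer, so it is allowed. Thus the rounded values solve the system.

If $G$ is not 3-colorable, this forces $j_1=0$, and so $\bar\theta_\epsilon\le(\alpha+1/2)/M$. Any $\epsilon$-sharp upper bound is then less than $(\alpha+2)/M$. If $G$ is 3-colorable, any such bound is at least $(\alpha+R)/M$ by \eqref{eq:gap}. Since $1/\epsilon=O(k)$, an algorithm with the stated running time would decide 3-colorability in time $2^{o(k)}$. \qed

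\end{document}
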